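\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\dd}{\mathrm{D}_{\diamond}}
\newcommand{\GUE}{\mathrm{GUE}}
\newcommand{\UG}{\mathrm{UGauss}}
\newcommand{\DG}{\mathrm{DiagGauss}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}

\title{Exact linear growth and saturation of circuit complexity of random Hamiltonian evolutions, relative to a single time step}
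\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a GUE Hamiltonian $H$ in dimension $d=2^n$, the circuit complexity of $U_t=e^{itH}$ is known to jump almost at once from zero to roughly $d^2$. Local Hamiltonians cannot behave in this way, because a single time step is cheap for them. We ask what becomes of the jump when the step $U_1$ is counted as one gate. Circuits may depend on $H$ and may use ancillas and controlled or inverse steps. For GUE and two ensembles with independent Gaussian eigenvalues, and for diamond norm error $\vep$ below an absolute constant, we prove that with high probability the complexity of $U_m$ is \emph{exactly} $m$ for every integer $0\le m\le cd/n$. It then remains of order $d$, up to powers of $\log(d/\vep)$, until time $e^d$, and it returns to zero by time $(C/\vep)^d$. Thus the whole Brown--Susskind curve appears in this relative sense. For the unitarily invariant ensembles we also show that with $1\le q\le cd/n$ steps, reaching a time $t\in[Cq,e^d]$ takes $d^2/q$ further gates, up to the same factors. Our upper bounds need only a spectrum without large clusters. Under that assumption they bound the ordinary complexity of local Hamiltonian evolutions, with ancillas, by $2^n\poly(n,\log(1/\vep))$ at all times.
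\end{abstract}

\section{Introduction}

The circuit complexity of a unitary is the size of the smallest circuit that approximates it. Brown and Susskind \cite{BS} conjectured that under a chaotic many-body Hamiltonian this quantity passes through three stages. It grows linearly for an exponentially long time, it rests on a plateau, and after a doubly exponential time it recurs.

Most of the rigorous evidence concerns random circuits, which receive fresh randomness at every step. For them, linear growth is known for exact complexity \cite{HFKEY}, and for approximate complexity up to polynomial or logarithmic factors \cite{CHHLMT,Li}. Saturation and recurrence were established in \cite{OKHH}. Much less is known for time independent Hamiltonians. Lee, Pilatowsky-Cameo and Choi \cite{LPC} recently proved that generic local Hamiltonians produce states of exponential complexity at late times, but they do not obtain linear growth. For explicit local models, linear growth is tied to open separations of complexity classes \cite{Aar}.

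Random matrices are the traditional substitute for chaotic Hamiltonians, and their complexity was considered in \cite{CHLY}. Kotowski, Oszmaniec and Horodecki \cite{KOH} found that they follow a quite different curve. For $H$ drawn from the Gaussian Unitary Ensemble (GUE) and fixed accuracy $\vep$, the complexity of $U_t=e^{itH}$ over a finite gate set $\mathcal G$ vanishes until $t\sim\vep$. After a constant multiple of that time it is already $\Omega(\vep^2d^2/\log|\mathcal G|)$. No stage of linear growth is visible.

There is an obvious difference between the two settings. For a local Hamiltonian the step $U_1$ has a small circuit, so adding it to the gate set changes complexities only by polynomial factors. The conjecture is therefore a statement about the cost of many steps \emph{given one step}. For GUE the first step already costs about $d^2$ gates, and this hides whatever happens later. We ask:
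\begin{quote}
\emph{What is the complexity of a random Hamiltonian evolution when its own time step counts as an elementary gate?}
\end{quote}

In this work we answer the question for the three ensembles of \cite{KOH}. The jump is replaced by the Brown--Susskind curve (Fig.~\ref{fig}). The linear stage is exact: up to time $cd/n$, repeating the step is an optimal circuit, and not a single operation can be saved. The plateau lies at height $d$ up to logarithmic factors, which is the square root of the ordinary complexity of a GUE evolution.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[thick,->] (0,0)--(10.3,0) node[right]{$t$};
\draw[thick,->] (0,0)--(0,3.6);
\draw[gray,thick,dashed] (0,0.04)--(0.25,0.04)--(0.25,3)--(7,3);
\node[gray,above] at (3.7,3) {\small ordinary complexity};
\draw[red,thick] (0,0)--(2.6,1.6)--(7,1.6);
\draw[red,thick,dotted] (7,1.6)--(8,1.6)--(9,0)--(10,1.6);
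\node[red,above] at (4.9,1.6) {\small complexity given $U_1$};
\node[left] at (0,3) {$d^2$};
\node[left] at (0,1.6) {$d$};
\node[below] at (2.6,0) {$d$};
\node[below] at (7,0) {$e^d$};
\node[below] at (9,0) {\small recurrence};
\end{tikzpicture}
\caption{\small Schematic complexity of a GUE evolution at small fixed accuracy. Powers of $\log d$ are suppressed.}
\label{fig}
\end{figure}

\subsection*{Significance of our results}

We are not aware of an earlier proof of all three stages for a time independent Hamiltonian, even in a relative sense. We do not prove the conjecture for local Hamiltonians, since our lower bounds use the randomness of all $d$ eigenvalues.

Black box no-fast-forwarding theorems \cite{BACS} concern one algorithm that must work for many Hamiltonians. Here the circuit is designed for the given $H$, with full knowledge of its eigenvalues and eigenvectors. The situation is closer to query complexity with advice \cite{CGLQ}. Such knowledge can help: Sheridan, Maslov and Mosca \cite{SMM} gave unitaries with special spectra whose powers can be computed much faster than by repetition.

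The usual upper bound at late times comes from resolving all energy levels by phase estimation (see \cite{AA}). Its cost is the inverse of the smallest gap, which is about $d^{4/3}$ for GUE \cite{BB} and $d^2$ for independent eigenvalues. We lower both to $d$, which is optimal up to logarithmic factors. Our construction does not depend on the smallest gap and works in any eigenbasis.

\textbf{Structure of the paper:} Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:overview} states the results, lists open problems and sketches the proofs. Section \ref{sec:unitary} treats unitaries and Section \ref{sec:states} treats states. Two technical lemmas are proved in the Appendices.

\section{Preliminaries}\label{sec:prelim}

We work with $n$ qubits, put $d=2^n$, and assume that $n$ is larger than an absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\vep_0>0$ is a sufficiently small absolute constant. We write $\|\cdot\|$ for the operator norm, $\boldsymbol W$ for the channel of a unitary $W$, $\dd(\Phi,\Psi)=\|\Phi-\Psi\|_\diamond$ for the distance between channels, and $\mathrm D(\rho,\rho')=\frac12\|\rho-\rho'\|_1$ for the distance between states.

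\begin{definition}[Circuits with steps]
A circuit $\Gamma$ acts on the $n$ system qubits and on any number of ancillas prepared in $\ket0$. It consists of \emph{gates}, which are arbitrary two-qubit unitaries on any pair of qubits, and \emph{steps}. A step applies a given unitary $U$ or its inverse to the system, possibly controlled by an ancilla. The \emph{size} of $\Gamma$ is the number of gates plus the number of steps. We denote by $\Phi_\Gamma(U)$ the channel obtained by running $\Gamma$ and discarding the ancillas.
\end{definition}

\begin{definition}[Relative complexity]
The complexity $\CC_\vep(W\,|\,U)$ is the least size of a circuit with $\dd(\Phi_\Gamma(U),\boldsymbol W)\le\vep$. For a pure state $\psi$, the complexity $\CC_\vep(\psi\,|\,U)$ is the least size of a circuit with $\mathrm D(\Phi_\Gamma(U)(\psi_0),\psi)\le\vep$, where $\psi_0=\ket0\bra0^{\otimes n}$.
\end{definition}

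If $\Gamma$ has at most $q$ steps, replacing them one at a time, as in \cite{BBBV}, gives
\begin{equation}\label{eq:hybrid}
\dd(\Phi_\Gamma(U),\Phi_\Gamma(U'))\le 2q\,\|U-U'\| .
\end{equation}

\textbf{Setting:} We put $U_t=e^{itH}$ and $\psi_t=\U_t(\psi_0)$, where $H$ comes from one of the ensembles of \cite{KOH}.

\begin{definition}[Ensembles]
In $\GUE(d)$ the Hermitian matrix $H$ has density proportional to $\exp(-\frac d2\tr H^2)$. In $\DG(d)$ it is diagonal with independent standard Gaussian entries. In $\UG(d)$ such a diagonal matrix is conjugated by an independent Haar random unitary.
\end{definition}

In each case $H=V\diag(\lambda)V^\dagger$, where $\lambda\in\R^d$ lists the eigenvalues in uniformly random order and $V$ is independent of $\lambda$. The columns of $V$ are denoted by $v_j$. For $\GUE(d)$ and $\UG(d)$, which we call the \emph{invariant} ensembles, $V$ is Haar random.

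\section{Overview of results}\label{sec:overview}

In each probabilistic result below, a single event covers all the stated times and accuracies.

\begin{result}[Exact linear growth]\label{res:linear}
For each of the three ensembles, with probability at least $1-e^{-d}$ the following holds for all $\vep\in[0,\vep_0]$.
\begin{enumerate}[(a)]
\item For every integer $0\le m\le cd/n$,
\[ \CC_\vep(U_m\,|\,U_1)=m . \]
\item For every real $t\in[0,e^d]$ we have $\CC_\vep(U_t\,|\,U_1)\ge\min\{\lfloor t\rfloor,\,cd/n\}$.
\end{enumerate}
\end{result}

\noindent The proof is in Section \ref{sec:linear}. The circuit attaining (a) uses no gates, ancillas or controls. So (a) also holds in the ancilla-free model of \cite{KOH}, when $U_1$ is added to any finite set of two-qubit gates.

\begin{result}[Saturation and recurrence]\label{res:sat}
For each of the three ensembles, with probability at least $1-1/d$ the following holds for all $\vep\in(0,1]$.
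\begin{enumerate}[(a)]
\item For every $t\in\R$ we have $\CC_\vep(U_t\,|\,U_1)\le d\log^C(d/\vep)$.
\item For some integer $1\le m\le(C/\vep)^d$ we have $\CC_\vep(U_m\,|\,U_1)=0$.
\end{enumerate}
\end{result}

\noindent The proof is in Section \ref{sec:compile}. Part (b) is the usual pigeonhole recurrence, included to complete the curve. The next result counts steps and gates separately. It connects the value $d^2$ found in \cite{KOH} with the plateau at $d$.

\begin{result}[Exchanging gates for steps]\label{res:trade}
For the invariant ensembles, with probability at least $1-2/d$ the following holds for all $\vep\in(0,\vep_0]$, all integers $1\le q\le cd/n$ and all $t\in[Cq,e^d]$. Let $g$ be the least number of gates in a circuit that has at most $q$ steps and approximates $\U_t$ with error $\vep$. Then
\[
\frac cn\cdot\frac{d^2}{q}\ \le\ g\ \le\ \frac{d^2}{q}\,\log^C(d/\vep).
\]
\end{result}

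\noindent The lower bound is proved in Section \ref{sec:trade} and the upper bound in Section \ref{sec:compile}. For states we obtain linear growth up to a constant factor, in Section \ref{sec:states}.

\begin{result}[States]\label{res:states}
For the invariant ensembles, with probability at least $1-e^{-cd}$, for all $\vep\in[0,\vep_0]$ and $t\in[7,e^d]$,
\[
c\min\{t,\,d/n\}\le \CC_\vep(\psi_t\,|\,U_1)\le Cd .
\]
\end{result}

Finally, the compilation behind Result \ref{res:sat} has a consequence that involves neither randomness nor steps.

\begin{result}[Plateau for local Hamiltonians without clusters]\label{res:local}
Fix $a\ge1$. Let $H$ be a sum of at most $n^a$ Pauli strings with coefficients in $[-1,1]$. Assume that every interval of length $2^{-n}$ contains at most $n^a$ eigenvalues of $H$, counted with multiplicity. Then for all $t\in\R$ and $\vep\in(0,1]$, the channel $\U_t$ is approximated with error $\vep$ by a circuit of $2^n\poly(n,\log(1/\vep))$ gates, with ancillas and no steps. The polynomial depends only on $a$.
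\end{result}

\begin{remark}
One could allow a step to act on any $n$ of the available qubits. Only the count of circuits in Lemma \ref{lem:net} is affected, and Result \ref{res:linear} holds with $cd/n^2$ in place of $cd/n$.
\end{remark}

\subsection*{Open problems}

We locate the plateau only up to logarithmic factors. These factors might distinguish GUE from independent eigenvalues. We also do not know whether the plateau moves if ancillas and controlled steps are forbidden.

Result \ref{res:trade} assumes $t\ge Cq$. For $q+1\le t<Cq$ our argument only shows that the circuit has size more than $cd/n$. Does saving even one step cost about $d^2/q$ gates?

Lastly, we have not verified the spectral assumption of Result \ref{res:local} for any chaotic local model.

\subsection*{Overview of proofs and techniques}

For Result \ref{res:linear} we fix the eigenbasis and regard the circuit as a function of the eigenvalues. As in the polynomial method \cite{BBCMW}, its matrix elements are trigonometric polynomials whose degree is controlled by the number $q$ of steps. We split the levels into $d/2$ pairs and test whether each pair acquires the correct relative phase. The tests are dependent, since each involves the entire spectrum. However, when $q<t$, harmonic functions of the outcomes have the same product expectation as if the tests were independent. This is the mechanism of Riesz products \cite{Zyg}. It bounds the success probability of a fixed circuit by $(C\vep)^{d/2}$ once $q\le t-1$, which survives a union bound over circuits.

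For the lower bound in Result \ref{res:trade} we apply the concentration method of \cite{KOH} inside narrow energy windows. A circuit with $q$ steps barely notices a rotation of the eigenvectors within a window of width $c/q$. These rotations have about $d^2/q$ parameters, and $U_t$ is sensitive to them.

For the upper bounds we measure the energy to precision $1/T$, which confines the state to about $d/T$ dimensions. We compress that subspace into a small register and act on it with about $(d/T)^2$ gates for each of the $O(T)$ possible energies. The main difficulty is the compression, for which plain amplitude amplification would use $T^{3/2}$ steps. We narrow the window gradually and amplify after each stage, following the idea of variable time amplitude amplification \cite{Amb}. This brings the cost down to about $T$.

\section{Unitary complexity}\label{sec:unitary}

All that we need about the eigenvalues is contained in the following Lemma, proved in Appendix \ref{app:gue}. Let $\nu$ be the law of $d$ independent centred Gaussians of variance $3$.

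\begin{lemma}\label{lem:dom}
For each of the three ensembles:
\begin{enumerate}[(a)]
\item The density of $\lambda$ is at most $\prod_j 6e^{-\lambda_j^2/6}$. In particular $\Pp(\lambda\in E)\le27^d\nu(E)$ for every Borel set $E$.
\item With probability at least $1-1/d$, every arc of length $1/d$ contains at most $n$ eigenvalues of $U_1$.
\end{enumerate}
\end{lemma}

By (a) we have $\Pp(\|H\|>d)\le27^d\cdot2de^{-d^2/6}\le e^{-5d}$. Off this event it is enough to consider finitely many circuits and times. Let $\mathcal T=d^{-2}\Z\cap[0,e^d]$. This grid contains all integers in $[0,e^d]$, and $|\mathcal T|\le e^{2d}$.

\begin{lemma}\label{lem:net}
For $1\le k\le d^2$ there is a set $\mathcal N_k$ of at most $e^{Cnk}$ circuits, not depending on $H$, with the following property. Let $\|H\|\le d$ and $t\in[0,e^d]$, and let $t'$ be $t$ rounded down to $\mathcal T$. If a circuit of size at most $k$ approximates $\U_t$ with error $\vep_0$, then some circuit in $\mathcal N_k$ with the same number of steps approximates $\U_{t'}$ with error $2\vep_0$. The same holds for $\psi_t$.
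\end{lemma}

\begin{proof}
The circuit touches at most $2k$ ancillas, which we relabel as the first $2k$. Replace each gate by the nearest element of a $d^{-3}$-net of $\mathrm U(4)$, of size $(Cd^3)^{16}$. There are now at most $e^{Cn}$ choices for each operation. The channel changes by at most $2kd^{-3}\le2/d$, and $\dd(\U_t,\U_{t'})\le2\|H\|d^{-2}\le2/d$.
\end{proof}

\subsection{No step can be saved}\label{sec:linear}

We begin with the analytic core of the argument. The \emph{degree} of a trigonometric polynomial $\sum_{a\in\Z^N}c_ae^{i\langle a,x\rangle}$ is the largest $\|a\|_1$ with $c_a\neq0$.

\begin{lemma}\label{lem:riesz}
Let $G_1,\dots,G_N$ be trigonometric polynomials on $\R^N$ of degree at most $D$, with $|G_j|\le1$. Let $s>0$ and $\tau\ge D+s$. Let $\mu$ be a probability measure on $\R$ whose characteristic function vanishes outside $(-s,s)$. Then for every $\vep>0$,
\[
\mu^{\otimes N}\big\{x:\ |G_j(x)-e^{i\tau x_j}|\le\vep\ \text{ for all } j\big\}\le(2\vep)^N .
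\]
\end{lemma}

\begin{proof}
Put $F_j(x)=e^{-i\tau x_j}G_j(x)$. For $|z|\le1$ define
\[
u(z)=\mathrm{Re}\,\frac{1+\vep}{1+\vep-z}=1+\frac12\sum_{k\ge1}\frac{z^k+\bar z^k}{(1+\vep)^k}.
\]
This function is positive. Inversion maps the disc $|w-\vep|\le\vep$ to the half-plane $\mathrm{Re}\,w\ge1/(2\vep)$, so $u(z)\ge1/(2\vep)$ whenever $|z-1|\le\vep$. By Markov's inequality it suffices to prove
\begin{equation}\label{eq:riesz}
\int\prod_{j=1}^Nu(F_j(x))\,d\mu^{\otimes N}(x)=1 .
\end{equation}

Expand the product into a uniformly convergent series indexed by $k\in\Z^N$. The term with index $k$ contains $F_j^{k_j}$ if $k_j\ge0$ and $\bar F_j^{|k_j|}$ if $k_j<0$. The term with $k=0$ equals $1$. Any other term is a finite linear combination of exponentials $e^{i\langle\xi,x\rangle}$ with
\[
\xi=-\tau k+a,\qquad\|a\|_1\le D\|k\|_1 .
\]
Let $J$ be the support of $k$. Then
\[
\sum_{j\in J}|\xi_j|\ge(\tau-D)\|k\|_1\ge s|J| .
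\]
Hence $|\xi_j|\ge s$ for some $j$, and the exponential integrates to zero. This proves \eqref{eq:riesz}.
\end{proof}

\begin{theorem}\label{th:one}
Let $H$ come from any of the three ensembles. Let $\Gamma$ be a fixed circuit with at most $q$ steps and any number of gates. Then for $t>q$ and $\vep>0$,
\[
\Pp\big(\dd(\Phi_\Gamma(U_1),\U_t)\le\vep\big)\le\left(\frac{C\vep}{\min\{1,t-q\}}\right)^{d/2}.
\]
\end{theorem}

\begin{proof}
Condition on $V$. Since $U_1=\sum_je^{i\lambda_j}\ket{v_j}\bra{v_j}$, the entries of each step are trigonometric polynomials in $\lambda$ of degree at most $1$. The entries of the whole circuit have degree at most $q$, and those of its channel have degree at most $2q$. For $j\le N=d/2$ put
\[
G_j=\bra{v_{2j-1}}\,\Phi_\Gamma(U_1)\big(\ket{v_{2j-1}}\bra{v_{2j}}\big)\,\ket{v_{2j}} .
\]
Channels contract the trace norm, so $|G_j|\le1$ for all $\lambda\in\R^d$.

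Substitute $\lambda_{2j-1}=y_j+x_j$ and $\lambda_{2j}=y_j-x_j$. For fixed $y$, each $G_j$ has degree at most $2q$ in $x$. The corresponding matrix element of $\U_t$ is $e^{2itx_j}$. So the event in the Theorem implies $|G_j-e^{2itx_j}|\le\vep$ for all $j$.

Let $s=\min\{1,t-q\}$. The Fej\'er density $(1-\cos x)/(\pi x^2)$ has characteristic function $\max\{0,1-|\xi|\}$. Averaging it with its translate by $\pi$ removes its zeros:
\[
\kappa(x)=\frac1{2\pi}\left(\frac{1-\cos x}{x^2}+\frac{1+\cos x}{(x-\pi)^2}\right)\ge\frac1{\pi(|x|+\pi)^2}.
\]
Let $\mu$ have density $s\kappa(sx)$. Then Lemma \ref{lem:riesz} applies with $D=2q$ and $\tau=2t$.

Under $\nu$, the variables $x_j,y_j$ are independent centred Gaussians of variance $3/2$. Since $s\le1$, the density of each $x_j$ is at most $C/s$ times the density of $\mu$. For each fixed $y$ the event therefore has conditional $\nu$-probability at most $(2C\vep/s)^{d/2}$. Integrating over $y$ and using Lemma \ref{lem:dom}(a) changes only the constant $C$.
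\end{proof}

\begin{proof}[Proof of Result \ref{res:linear}]
Take $\vep_0$ so small that the bound of Theorem \ref{th:one} is at most $e^{-5d}$ when $\vep=2\vep_0$ and $t\ge q+1$. Take $k=cd/n$, with $c$ so small that $|\mathcal N_k|\le e^d$. With probability at least $1-e^{-2d}-e^{-5d}$ we have $\|H\|\le d$, and no circuit of $\mathcal N_k$ approximates any $\U_{t'}$, $t'\in\mathcal T$, with error $2\vep_0$ using at most $t'-1$ steps.

Rounding down to $\mathcal T$ preserves $\lfloor t\rfloor$. By Lemma \ref{lem:net}, on this event every circuit of size at most $k$ that approximates $\U_t$ with error $\vep_0$ has at least $\lfloor t\rfloor$ steps. This proves (b). Part (a) follows because $U_m=U_1^m$.
\end{proof}

\subsection{Rotations inside energy windows}\label{sec:trade}

Here we prove the lower bound in Result \ref{res:trade}. Let $\Lambda\ge1$ and $\sigma\in(0,1)$ be absolute constants, to be chosen below. Given an integer $1\le q\le d/n$, put $h=\sigma/(16q)$. A \emph{window} is an interval $I_a=[ah,(a+1)h)$, $a\in\Z$, that meets $[-\Lambda,\Lambda]$. There are $O(q)$ windows. Put $J_a=\{j:\lambda_j\in I_a\}$. We first show that the phases $e^{it\lambda_j}$ are not aligned within the windows.

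\begin{lemma}\label{lem:spread}
The constants $\Lambda,\sigma$ can be chosen so that for each $t\ge2\pi/h$, with probability at least $1-e^{-5d}$,
\begin{equation}\label{eq:spread}
\sum_a\Big(|J_a|-\Big|\sum_{j\in J_a}e^{it\lambda_j}\Big|\Big)\ge\frac{\sigma^2d}{4}.
\end{equation}
\end{lemma}

\begin{proof}
The left side is the minimum of $\frac12\sum_a\sum_{j\in J_a}|e^{it\lambda_j}-\omega_a|^2$ over unit complex numbers $\omega_a$. If \eqref{eq:spread} fails, then at the minimiser fewer than $d/2$ of these distances exceed $\sigma$. Round each $\omega_a$ to a fixed $\sigma$-net of the circle. At least $d/2$ eigenvalues then lie in
\[
E_\omega=\{x:|x|>\Lambda\}\cup\bigcup_a\{x\in I_a:|e^{itx}-\omega_a|\le2\sigma\}.
\]
The condition $|e^{itx}-\omega_a|\le2\sigma$ holds on at most a fraction $\sigma$ of each period. As the period $2\pi/t$ is at most $h$, it holds on at most a fraction $2\sigma$ of $I_a$. So a Gaussian of variance $3$ falls in $E_\omega$ with probability at most
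\[
p=2e^{-\Lambda^2/6}+2\sigma(2\Lambda+2).
\]
There are $e^{O(q)}\le2^d$ rounded sequences $\omega$, because $q\le d/n$ and $n$ is large. By Lemma \ref{lem:dom}(a), the probability that \eqref{eq:spread} fails is at most $27^d\cdot2^d\cdot2^dp^{d/2}$. Choose first $\Lambda$ large and then $\sigma$ small.
\end{proof}

\begin{theorem}\label{th:window}
Fix $\lambda$ and $t$ satisfying \eqref{eq:spread}, and let $V$ be Haar random. For every fixed circuit $\Gamma$ with at most $q$ steps,
\[
\Pp_V\big(\dd(\Phi_\Gamma(U_1),\U_t)\le\sigma/8\big)\le4\exp(-c_1d^2/q),
\]
where $c_1>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $Y$ be block diagonal, with independent Haar random blocks $Y_a$ on the nonempty sets $J_a$ and the identity elsewhere. Since $VY$ is Haar random, we may fix $V$, put
\[
U_t(Y)=VY\diag(e^{it\lambda_j})Y^\dagger V^\dagger ,
\]
and bound the probability over $Y$. Call $Y$ successful if the event in the Theorem occurs. We may assume that some $Y'$ is successful, and we fix it.

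Replacing the eigenvalues in each window by its midpoint moves $U_1(Y)$ by at most $h/2$, and the resulting matrix does not depend on $Y$. Thus $\|U_1(Y)-U_1(Y')\|\le h$. By \eqref{eq:hybrid}, every successful $Y$ satisfies
\[
\dd(\U_t(Y),\U_t(Y'))\le\sigma/4+2qh=3\sigma/8 .
\]
Put $Z=\tr\big(U_t(Y')^\dagger U_t(Y)\big)$. Applying the two channels to half of a maximally entangled state gives $2\sqrt{1-|Z|^2/d^2}\le3\sigma/8$, and hence $|Z|\ge(1-\sigma^2/8)d$.

On the other hand, averaging over $Y_a$ replaces the phases in $J_a$ by their mean. So \eqref{eq:spread} gives
\[
|\E Z|\le\|\E\,U_t(Y)\|_1\le(1-\sigma^2/4)d .
\]
Success therefore requires $|Z-\E Z|\ge\sigma^2d/8$.

Up to an additive constant, $Z$ is a sum of $O(q)$ independent variables $Z_a=\tr(N_aY_aD_aY_a^\dagger)$, where $N_a$ and $D_a$ are fixed contractions. The variable $Z_a$ is a $2\sqrt{|J_a|}$-Lipschitz function of $Y_a$ in the Hilbert--Schmidt norm. A real $K$-Lipschitz function on $\mathrm U(b)$ deviates from its mean by more than $x$ with probability at most $2\exp(-cbx^2/K^2)$ \cite[Corollary 17]{MM}. So the real and imaginary parts of $Z_a-\E Z_a$ are subgaussian with an absolute constant. Hoeffding's inequality for subgaussian variables gives $\Pp(|Z-\E Z|\ge x)\le4\exp(-cx^2/q)$, and we take $x=\sigma^2d/8$.
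\end{proof}

\begin{proof}[Proof of the lower bound in Result \ref{res:trade}]
Take $\vep_0\le\sigma/16$, and let the constant in the condition $t\ge Cq$ be an integer larger than $32\pi/\sigma$. The condition is then preserved by rounding to $\mathcal T$, and it implies $t\ge2\pi/h$. By Lemma \ref{lem:spread}, except with probability $de^{-3d}$, inequality \eqref{eq:spread} holds for all $q\le d/n$ and all $t\in\mathcal T$ with $t\ge Cq$. Fix such a $\lambda$ with $\|H\|\le d$.

A circuit with at most $q\le cd/n$ steps and at most $cd^2/(nq)$ gates has size at most $k=2cd^2/(nq)$. For small $c$ we have $|\mathcal N_k|\le\exp(c_1d^2/(2q))$. Apply Theorem \ref{th:window} and sum over $q$, over $t\in\mathcal T$, and over the circuits of $\mathcal N_k$ with at most $q$ steps. Since $d^2/q\ge nd$, the total is at most $4de^{2d}e^{-c_1nd/2}$. By Lemma \ref{lem:net}, the lower bound holds with probability at least $1-e^{-d}$.
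\end{proof}

\subsection{Upper bound on complexity via compression of energy windows}\label{sec:compile}

The following Theorem is deterministic and assumes nothing about eigenvectors. Throughout this Section $L=\log(d/\vep)$.

\begin{theorem}\label{th:compile}
Let $1\le T\le d$, $A\ge1$ and $\vep\in(0,1]$. Let $U$ be an $n$-qubit unitary such that every arc of length $1/T$ contains at most $Ad/T$ of its eigenvalues, counted with multiplicity. Then for every unitary $W$ commuting with $U$ there is a circuit $\Gamma$ with $\dd(\Phi_\Gamma(U),\boldsymbol W)\le\vep$ that has at most $TL^C$ steps and at most $A^2(d^2/T)L^C$ gates.
\end{theorem}

\subsubsection{Tools}

A circuit $\Gamma$ \emph{encodes} the matrix $B=(I\otimes\bra0)\Gamma(I\otimes\ket0)$, where $\ket0$ is the state of the ancillas. The reversed circuit encodes $B^\dagger$, and composing circuits with disjoint ancillas encodes the product. One more ancilla lets us multiply $B$ by any number in $[0,1]$. If $\|B-W\|\le\delta$ with $W$ unitary, then $\|\Gamma(v\otimes\ket0)-Wv\otimes\ket0\|^2\le2\delta$ for unit vectors $v$. In that case
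\begin{equation}\label{eq:encode}
\dd(\Phi_\Gamma(U),\boldsymbol W)\le2\sqrt{2\delta}.
\end{equation}
We use five known facts. Angles are taken modulo $2\pi$, and $|\theta|$ is the distance from $\theta$ to $0$ on the circle.

\begin{enumerate}[(F1)]
\item A unitary on $k$ qubits is a product of $O(4^k)$ gates, and a state of $k$ qubits is prepared by $O(2^k)$ gates \cite{SBM}. A NOT with $k$ controls takes $O(k^2)$ gates \cite{Bar}.

\item \emph{Phase estimation} (see \cite[Appendix B]{SMM}). For $0<\eta\le\pi$ and $0<\delta<1/2$, a circuit with $O(\eta^{-1}\log(1/\delta))$ steps and $\poly(\log(2\pi/(\eta\delta)))$ gates maps $v\otimes\ket0$ to $v\otimes\chi_\theta$ whenever $Uv=e^{i\theta}v$. One register of $\chi_\theta$ holds a binary angle $\alpha$ with $O(1/\eta)$ possible values. If it is measured, then $|\alpha-\theta|\le\eta$ with probability at least $1-\delta$.

\item \emph{Signal processing} \cite[Corollary 5, Theorem 6]{MW}. If $p(\theta)=\sum_{|j|\le k}c_je^{ij\theta}$ satisfies $|p|\le1$, then $\sum_jc_jU^j$ is encoded with one ancilla, $2k$ steps and $O(k+1)$ gates. The gates depend only on $p$.

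\item \emph{Uniform amplification} \cite[Theorem 30]{GSLW}. Let $\gamma>1$ and $0<\delta<1/2$. Suppose that $\Gamma$ encodes $B$ with $a$ ancillas and that $\|\gamma B\|\le1/2$. Then a matrix within $\delta$ of $\gamma B$ is encoded with $a+1$ ancillas, $m=O(\gamma\log(\gamma/\delta))$ uses of $\Gamma^{\pm1}$ and $O(ma^2)$ further gates. These gates depend only on $\gamma,\delta,a$.

\item \emph{Oblivious amplification} \cite[Theorem 28]{GSLW}. Let $k$ be a fixed odd integer and $W$ a unitary. If $\Gamma$ encodes a matrix within $\delta$ of $\sin(\frac\pi{2k})W$ with $a$ ancillas, then $k$ uses of $\Gamma^{\pm1}$ and $O(a^2)$ gates encode a matrix within $O(\delta)$ of $W$.
\end{enumerate}

We also need a subspace embedding, in the sense of \cite{Sar}, that has a small circuit. The proof is in Appendix \ref{app:embed}.

\begin{lemma}\label{lem:embed}
There is an absolute constant $C_1$ with the following property. Let $\mathcal P$ be a family of at most $d^3$ projectors of rank at most $r$. Let $b$ be a power of two with $C_1(r+n)\le b<d$, and let $Q_0$ project onto the states whose last $n-\log_2b$ qubits are $0$. Then there is a product $S$ of $\poly(n)$ gates on the system such that $Q=S^\dagger Q_0S$ satisfies
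\begin{equation}\label{eq:embed}
\tfrac12P\le\tfrac db\,PQP\le\tfrac32P\qquad\text{for all }P\in\mathcal P .
\end{equation}
\end{lemma}

\subsubsection{The construction}

Let $\mathcal P$ consist of the spectral projectors of $U$ onto arcs of length at most $4/T$. There are at most $d^2+1$ distinct ones, each of rank at most $r=4Ad/T$. Let $b$ be the least power of two with $b\ge C_1(r+n)$. Since $Ad/T\ge1$,
\begin{equation}\label{eq:b}
Tb^2\le Cn^2A^2d^2/T .
\end{equation}
If $b\ge d$, Theorem \ref{th:compile} follows from (F1) and \eqref{eq:b} without using any steps. So assume $b<d$ and take $Q$ from Lemma \ref{lem:embed}.

Put $\delta=c\vep^2/d$ with $c$ small. Choose an integer $R\ge4$, with $R=O(L^2)$, such that the number $m$ in (F4) is at most $R/2$ for $\gamma=\sqrt R$. Let $h_l=R^l/T$, and let $\ell\ge1$ be the first index with $h_\ell\ge\pi$. Thus $R^{\ell-1}<\pi T$.

For $l<\ell$, let $p_l(\theta)$ be the probability that (F2), run with $\eta=h_l/3$, returns $|\alpha|\le3h_l/2$. This is a trigonometric polynomial of degree $O(L/h_l)$ with values in $[0,1]$, and
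\begin{equation}\label{eq:filter}
p_l(\theta)\ge1-\delta\ \text{ if }|\theta|\le h_l,\qquad p_l(\theta)\le\delta\ \text{ if }|\theta|\ge2h_l .
\end{equation}
Put $p_\ell=1$. Write $U=\sum_\theta e^{i\theta}\Pi_\theta$ for the spectral decomposition. For an angle $\alpha$, which we suppress in the notation, define
\[
f_l=\sum_\theta p_l(\theta-\alpha)\Pi_\theta,\qquad B_l=\frac18\sqrt{\frac{d}{bR^l}}\;Qf_l .
\]
The matrix $B_0$ selects the window around $\alpha$ and compresses it into the range of $Q$.

\begin{lemma}\label{lem:compress}
There is a circuit of size $TL^C$ that reads $\alpha$ from a register of $O(n)$ qubits without changing it, and that for each $\alpha$ encodes a matrix within $8d\delta$ of $B_0$.
\end{lemma}

\begin{proof}
Let $P$ be the spectral projector onto $\{|\theta-\alpha|\le2h_l\}$. This set is covered by $R^l$ arcs of length $4/T$, so \eqref{eq:embed} gives $\|QP\|^2=\|QPQ\|\le\frac32R^lb/d$. Together with \eqref{eq:filter} this yields
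\begin{equation}\label{eq:norm}
\|B_l\|\le\tfrac18\big(\sqrt{3/2}+\sqrt d\,\delta\big)\le\tfrac14 .
\end{equation}
Since $2h_l\le h_{l+1}$, we also get $\|f_{l+1}f_l-f_l\|\le\delta$ from \eqref{eq:filter}. Therefore
\begin{equation}\label{eq:rec}
\|\sqrt R\,B_{l+1}f_l-B_l\|\le\sqrt d\,\delta .
\end{equation}

By downward induction on $l$ we encode a matrix $\tilde B_l$ with $\|\tilde B_l-B_l\|\le e_l$, where $e_\ell=0$ and $e_l=\sqrt R\,e_{l+1}+2\sqrt d\,\delta$. Summing the geometric series gives
\[
e_l\le4\sqrt d\,\delta\,R^{(\ell-1)/2}\le8d\delta\le\tfrac14 .
\]
The matrix $B_\ell$ is $Q$ times a scalar, which is at most $1/4$ by \eqref{eq:norm}. It is encoded exactly with two ancillas and $\poly(n)$ gates.

Suppose that $\tilde B_{l+1}$ is available. Encode $f_l$ by applying (F3) to $e^{-i\alpha}U$. Each controlled use of this unitary takes one step and $O(n)$ phase gates that read $\alpha$. By \eqref{eq:norm} and \eqref{eq:rec},
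\[
\|\sqrt R\,\tilde B_{l+1}f_l\|\le\tfrac14+\sqrt d\,\delta+\sqrt R\,e_{l+1}\le\tfrac12 .
\]
So (F4) applies to $\tilde B_{l+1}f_l$ with $\gamma=\sqrt R$, and it gives $\tilde B_l$ with error at most $e_l$. The added gates do not depend on $\alpha$, and each level adds two ancillas.

Let $s_l$ be the size of the circuit at level $l$. Since $1/h_l=TR^{-l}>1/\pi$ for $l<\ell$, we have
\[
s_l\le\frac R2\big(s_{l+1}+L^CTR^{-l}\big).
\]
Hence $s_0\le R^\ell s_\ell+L^CTR\sum_{l\ge0}2^{-l-1}$. As $R^\ell<\pi RT$ and $R=O(L^2)$, this is at most $TL^C$ with a larger $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compile}]
Consider phase estimation (F2) with $\eta=1/T$, and let $\alpha$ be one of its $O(T)$ possible outputs. Let $P_\alpha$ and $P'_\alpha$ be the spectral projectors onto $\{|\theta-\alpha|\le1/T\}$ and $\{|\theta-\alpha|\le2/T\}$. Put $K=\sqrt{d/b}\,QP'_\alpha$. By \eqref{eq:embed}, its pseudoinverse satisfies
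\[
K^+K=P'_\alpha,\qquad K^+Q=K^+,\qquad\|K^+\|^2\le2 .
\]
So
\[
M_\alpha=\tfrac12(K^+)^\dagger\,WP_\alpha\,K^+
\]
is a contraction supported on the range of $Q$. By \eqref{eq:filter} we have $\|B_0-\frac18Kf_0\|\le\sqrt d\,\delta$ and $\|f_0P_\alpha-P_\alpha\|\le\delta$. Since $W$ commutes with all functions of $U$, it follows that
\begin{equation}\label{eq:sandwich}
\tilde B_0^\dagger M_\alpha\tilde B_0=\tfrac1{128}f_0WP_\alpha f_0+O(d\delta)=\tfrac1{128}WP_\alpha+O(d\delta),
\end{equation}
in operator norm and uniformly in $\alpha$.

The matrix $SM_\alpha S^\dagger$ is a contraction on $\log_2b$ qubits tensored with the projector onto $\ket{0\cdots0}$. The contraction dilates to a unitary on $1+\log_2b$ qubits. By (F1), applying it conditionally on one given value of $\alpha$ takes $O(b^2+n^2)$ gates. We go through all values of $\alpha$ and use Lemma \ref{lem:compress} twice. This gives one circuit, with $TL^C$ steps and $Tb^2L^C$ gates, that reads $\alpha$ and encodes the left side of \eqref{eq:sandwich}.

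Now run phase estimation, then this circuit, then phase estimation in reverse. The errors in \eqref{eq:sandwich} form a block diagonal operator in $\alpha$, so they do not add up. The encoded matrix is therefore
\[
\frac1{128}\,W\sum_\theta\Pr\nolimits_{\chi_\theta}\!\big(|\alpha-\theta|\le1/T\big)\,\Pi_\theta+O(d\delta)=\frac1{128}W+O(d\delta).
\]
Fix an odd $k$ with $\sin(\frac\pi{2k})\le\frac1{128}$, scale the matrix down to this level, and apply (F5). The number of ancillas is $\poly(L)$, so the bounds on steps and gates keep their form. We obtain an encoding of a matrix within $O(d\delta)$ of $W$. By \eqref{eq:encode}, the diamond norm error is at most $\vep$ if the constant in $\delta=c\vep^2/d$ is small enough. The gate count follows from \eqref{eq:b}.
\end{proof}

\subsubsection{Consequences}

\begin{proof}[Proof of Result \ref{res:sat} and of the upper bound in Result \ref{res:trade}]
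On the event of Lemma \ref{lem:dom}(b), Theorem \ref{th:compile} applies to $U=U_1$ and $W=U_t$, with $A=2n$ and any $T\in[1,d]$. The choice $T=d$ gives Result \ref{res:sat}(a). For Result \ref{res:trade} take $T=q/L^C$, with $C$ from the Theorem. If this number is less than $1$, use (F1) instead.

For Result \ref{res:sat}(b), put $M=\lceil4\pi/\vep\rceil$. By Dirichlet's theorem there is an integer $1\le m\le M^d$ such that every $m\lambda_j/(2\pi)$ is within $1/M$ of an integer. Then $\|U_m-I\|\le\vep/2$, so the empty circuit approximates $\U_m$ with error $\vep$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:local}]
Since $\|H\|\le n^a$, an arc of length $1/d$ corresponds to at most $n^a+2$ energy intervals of that length. Apply Theorem \ref{th:compile} to $U_1$, with $T=d$, $A=n^a(n^a+2)$ and error $\vep/2$. Each step, controlled or not, is a unit time evolution under a sum of at most $2n^a$ Pauli strings with bounded coefficients. Such an evolution can be simulated with error $\eta$ by $\poly(n,\log(1/\eta))$ gates \cite{BCCKS}. Take $\eta$ equal to $\vep/2$ divided by the number of steps.
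\end{proof}

\begin{remark}
For GUE, Result \ref{res:linear} is also sharp between integer times. With high probability $\|H\|\le3$. For $s\in[0,1]$, the function $e^{is\theta}$ on $[-3,3]$ extends to a $2\pi$-periodic function of modulus at most $1$ with a bounded Lipschitz constant. Applying (F3) to its Fej\'er means and using \eqref{eq:encode}, we approximate $\U_s$ by a circuit whose size depends only on $\vep$. So $\CC_\vep(U_t\,|\,U_1)=t+O_\vep(1)$ for all real $0\le t\le cd/n$ and $0<\vep\le\vep_0$.
\end{remark}

\section{State complexity}\label{sec:states}

A circuit that prepares $\psi_t$ need not act correctly on individual eigenvectors, so Theorem \ref{th:one} does not apply. We use \eqref{eq:hybrid} instead, at the cost of a constant factor. Put $w_j=\bra{v_j}\psi_0\ket{v_j}$.

\begin{theorem}\label{th:state}
There is an absolute constant $\eta>0$ with the following property. Fix $V$ such that $w_j\ge1/(2d)$ for at least $d/2$ indices $j$. Let $\Gamma$ be a fixed circuit with at most $q$ steps. If $t\ge2\pi$ and $2\vep+2\pi q/t\le\eta$, then
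\[
\Pp_\lambda\big(\mathrm D(\Phi_\Gamma(U_1)(\psi_0),\psi_t)\le\vep\big)\le e^{-5d}.
\]
\end{theorem}

\begin{proof}
Divide $\R^d$ into the cubes of the lattice $\frac{2\pi}t\Z^d$. Suppose that the event occurs at two points $\lambda,\lambda'$ of one cube. By \eqref{eq:hybrid}, the two evolved states are within trace distance $2\vep+2\pi q/t\le\eta$. Hence for some angle $\varphi$,
\[
\sum_jw_j\,\big|e^{it\lambda_j}-e^{i\varphi}e^{it\lambda'_j}\big|^2\le2\eta^2 .
\]
By the assumption on the weights, at least $d/4$ of the distances in this sum are at most $4\eta$. They are at most $5\eta$ after $\varphi$ is rounded to an $\eta$-net with at most $7/\eta$ points.

Keep $\lambda'$ fixed and let $\lambda$ be uniform in the cube. The phases $e^{it\lambda_j}$ are then independent and uniform. So the event occupies at most a fraction $(7/\eta)\,2^d(3\eta)^{d/4}$ of each cube. The cubes have side at most $1$, so the upper Riemann sum of the bound in Lemma \ref{lem:dom}(a) is at most $(27+12)^d\le40^d$. The probability of the event is therefore at most $(7/\eta)\,80^d(3\eta)^{d/4}$. This is below $e^{-5d}$ for small $\eta$.
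\end{proof}

\begin{proof}[Proof of Result \ref{res:states}]
For Haar random $V$ the weights are distributed as $E_j/\sum_iE_i$, where the $E_j$ are independent standard exponentials. With probability at least $1-e^{-cd}$ we have $\sum_iE_i\le1.2d$, and at least $d/2$ of the $E_j$ exceed $0.6$, because $e^{-0.6}>1/2$. Then $V$ satisfies the assumption of Theorem \ref{th:state}.

Take $\vep_0\le\eta/8$ and $k=cd/n$ with $|\mathcal N_k|\le e^d$. By a union bound, except with probability $e^{-2d}$, no circuit of $\mathcal N_k$ prepares any $\psi_{t'}$, with $t'\in\mathcal T$ and $t'\ge7$, with error $2\vep_0$ using at most $\eta t'/(4\pi)$ steps. Rounding $t\ge7$ down to $\mathcal T$ gives $t'\ge\max\{7,t/2\}$, so Lemma \ref{lem:net} yields the lower bound. The upper bound is (F1).
\end{proof}

\appendix
\section*{Appendices}

\section{Technical details for the eigenvalue distributions}\label{app:gue}

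\begin{proof}[Proof of Lemma \ref{lem:dom}]
Let $\rho_k$ be the $k$-point correlation function, that is, $d!/(d-k)!$ times the density of $(\lambda_1,\dots,\lambda_k)$. We claim that
\begin{equation}\label{eq:corr}
\rho_k(x_1,\dots,x_k)\le d^k\prod_{j=1}^k2e^{-x_j^2/6}.
\end{equation}
For independent standard Gaussians this is immediate. For GUE we have $\rho_k=\det[K_d(x_i,x_j)]$, where
\[
K_d(x,y)=\sqrt d\sum_{j<d}\Psi_j(\sqrt d\,x)\Psi_j(\sqrt d\,y)
\]
and $\Psi_j$ are the orthonormal Hermite functions with Gaussian factor $e^{-x^2/4}$ \cite[Section 3.2]{AGZ}. The matrix is positive semidefinite, so Hadamard's inequality gives $\rho_k\le\prod_jK_d(x_j,x_j)$. For $0<u<1$, Mehler's formula yields
\[
\sum_{j<d}\Psi_j(y)^2\le u^{-d}\sum_{j\ge0}u^j\Psi_j(y)^2=\frac{u^{-d}}{\sqrt{2\pi(1-u^2)}}\exp\Big(-\frac{1-u}{1+u}\cdot\frac{y^2}2\Big).
\]
Take $u=d/(d+1)$. Then $u^{-d}\le e$, $1-u^2\ge1/(2d)$ and $(1-u)/(1+u)\ge1/(3d)$. Hence $K_d(x,x)\le\frac e{\sqrt\pi}\,d\,e^{-x^2/6}$, which proves \eqref{eq:corr}.

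The density of $\lambda$ is $\rho_d/d!$, and $d^d/d!\le e^d$. Part (a) follows, since $2e<6$ and $6\sqrt{6\pi}<27$.

For (b), let $N_I$ count the eigenvalues of $U_1$ in a fixed arc $I$ of length $2/d$. The integral of $2e^{-x^2/6}$ over $\{x:e^{ix}\in I\}$ is at most $C/d$. By \eqref{eq:corr},
\[
\Pp(N_I\ge n)\le\E\binom{N_I}{n}\le\frac{C^n}{n!}.
\]
One can choose $7d$ such arcs so that every arc of length $1/d$ lies in one of them. Finally, $7d\,C^n/n!\le1/d$ for large $n$.
\end{proof}

\section{Subspace embeddings from small circuits}\label{app:embed}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
For $P\in\mathcal P$ put $X=PS^\dagger(\frac dbQ_0-I)SP$. We need $\|X\|\le1/2$.

First let $S$ be Haar random. For a unit vector $v$, the variable $\beta=\|Q_0Sv\|^2$ has the $\mathrm{Beta}(b,d-b)$ distribution. Multiplying $\beta$ by an independent $\mathrm{Gamma}(d)$ variable, which has mean $d$, gives the law of a sum $E_1+\dots+E_b$ of independent standard exponentials. By Jensen's and Bernstein's inequalities, for $p\ge2$,
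\[
\Big\|\frac db\beta-1\Big\|_{L^p}\le\Big\|\frac{E_1+\dots+E_b}b-1\Big\|_{L^p}\le C\Big(\sqrt{\frac pb}+\frac pb\Big).
\]
The norm $\|X\|$ is at most twice the maximum of $|\bra vX\ket v|$ over a $\frac14$-net of the unit sphere in the range of $P$. There is such a net with at most $9^{2r}$ points. Taking $p=2(r+n)$, we get
\[
\big(\E\|X\|^{2n}\big)^{1/(2n)}\le\big(\E\|X\|^{p}\big)^{1/p}\le18\,C\Big(\sqrt{\frac pb}+\frac pb\Big)\le\frac1{32},
\]
provided that $C_1$ is large enough. Thus $\E\tr X^{2n}\le d\cdot32^{-2n}=d^{-9}$.

The function $\tr X^{2n}$ is a homogeneous polynomial of degree $2n$ in the entries of $S$ and degree $2n$ in their conjugates. The absolute values of its coefficients sum to at most $d^{10n}$. By \cite{BHH}, random circuits with $\poly(n,k,\log(1/\eta))$ gates reproduce the Haar average of every monomial of degree $(k,k)$ up to an error $\eta$. Take $k=2n$ and $\eta=d^{-10n-9}$. For $S$ drawn from these circuits we have $\E\tr X^{2n}\le2d^{-9}$, and hence
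\[
\Pp(\|X\|>1/2)\le2^{2n}\cdot2d^{-9}=2d^{-7}.
\]
A union bound over $\mathcal P$ shows that a suitable $S$ exists.
\end{proof}

\end{document}
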